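# Ball Carving Is Optimal Even When Collisions Are Exponentially Rare

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best trade-off between the two collision probabilities of a locality-sensitive hash family on $d$-dimensional Euclidean space, in the range where they are exponentially small in $d$. For every approximation factor $c\ge\sqrt2$, every family satisfies
$$1-p_2^{2/d}\le c^2\,(1-p_1^{2/d})+o(1),$$
and the "ideal" ball carving family of Andoni and Indyk attains equality. If $c^2$ is an integer, that family is optimal up to a factor $d^{O(1)}$ in $p_1$, for every value of $p_2$. For $n$ points in dimension $\kappa\ln n$, the optimal exponent of data-independent hashing is therefore $-\frac\kappa2\ln\bigl(1-(1-e^{-2/\kappa})/c^2\bigr)$. Earlier lower bounds were tight only in the limit $\kappa\to\infty$.

## 1. Introduction

A *locality-sensitive hash (LSH)* family on $\mathbb R^d$ is a random function under which points at distance at most $1$ collide with probability at least $p_1$, and points at distance at least $c$ collide with probability at most $p_2$. Indyk and Motwani [10] showed how to use such a family for $c$-approximate near neighbor search among $n$ points. One concatenates hash functions until $p_2\le1/n$, and builds about $1/p_1$ tables. The number of tables is about $n^\rho$, where $\rho=\ln p_1/\ln p_2$.

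Andoni and Indyk [1] achieved $\rho=1/c^2+o(1)$. They began with what they called the *ideal* family, an adaptation of the ball carving of Charikar et al. [7]. In it, random balls of a fixed radius are dropped on $\mathbb R^d$, and a point hashes to the first ball that covers it. To make evaluation affordable, they preceded the carving by a random projection. Random lattices were later shown to give the same limiting exponent [6]. Motwani, Naor and Panigrahy [13] proved that this exponent is optimal up to a constant factor. O'Donnell, Wu and Zhou [14] proved that it is optimal up to $o(1)$, provided that $p_2\ge2^{-o(d)}$.

That proviso excludes the dimensions $d=\Theta(\log n)$, and there the exponent $1/c^2$ is not optimal: the ideal family, used without any projection, does better. A similar effect is visible in the experiments of [1]. Their Leech lattice hash has exponent about $0.36$ at $c=2$ after a projection, and about $0.27$ on data that already lie in $\mathbb R^{24}$.

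This suggests a question that we have not seen asked: *is the ideal family really ideal?* In other words, given $d$, $c$ and $p_2$, can any random partition of $\mathbb R^d$ have a substantially larger $p_1$ than ball carving? Isoperimetry does not settle this. As soon as $p_2>0$, a cell may have infinite volume and infinitely many components, so there is no ball of equal volume with which to compare it.

The closest result we know in this range of dimensions is due to Kirshanova and Laarhoven [12]. They proved that the spherical caps of [5] are optimal for *random* data on a sphere. There the far pairs are independent, so the measures of the cells determine $p_2$. This is an easier instance, whose exponent tends to $1/(2c^2-1)$ as $d/\log n$ grows.

**Our results.** We show that the ideal family is optimal for every $c\ge\sqrt2$. Put
$$P_d(c,p_2)=\Bigl(1-\frac{1-p_2^{2/d}}{c^2}\Bigr)^{d/2}.$$
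The ideal family achieves $p_1=\Omega(d^{-1/2})\,P_d(c,p_2)$. We prove that every family has
$$p_1\le e^{o(d)}\,P_d(c,p_2),$$
uniformly in $c\ge\sqrt2$ and $p_2$ (Theorem 3.6). If $c^2$ is an integer, the factor $e^{o(d)}$ improves to $d^{O(1)}$, with an absolute exponent (Theorem 3.3). The cells may have any measurable shape, so the bounds apply in particular to all lattice-based families.

For $d=\kappa\ln n$ and $p_2=1/n$, the optimal exponent is thus
$$\rho_c(\kappa)=-\frac\kappa2\,\ln\Bigl(1-\frac{1-e^{-2/\kappa}}{c^2}\Bigr).$$
At $c=2$ its values for $\kappa=1,2,4,10$ are about $0.122$, $0.172$, $0.207$ and $0.232$, and its limit is $0.25$. Figure 1 compares this with earlier bounds.

| Paper | Lower bound on $\rho$ | Range | Comments |
|---|---|---|---|
| [13] | $0.462/c^2$ | $\kappa\to\infty$ | tight up to a constant factor |
| [14] | $1/c^2-\tilde O(\kappa^{-1/3})$ | large $\kappa$ | tight as $\kappa\to\infty$ |
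| here | $\rho_c(\kappa)$ | all $\kappa>0$, $c\ge\sqrt2$ | tight for every $\kappa$ |

**Figure 1.** Lower bounds for LSH on $\mathbb R^d$, where $d=\kappa\ln(1/p_2)$. Terms that vanish as $d\to\infty$ are omitted.

Our proof does not cover $1<c<\sqrt2$, and we leave that range open. The results concern the collision probabilities of data-independent families. They do not address evaluation time, and they do not restrict data-dependent methods such as [3].

### 1.1 Techniques

The proof in [14] is spectral. In our range, positive definiteness and nonnegativity of the collision probability are not enough, since some functions with both properties violate the theorem (Appendix C). We work with triples of points instead.

**Right angles.** Stand at a point $y$ of a cell, and consider the set of directions in which a step of length $r$ ends in the same cell. If $p$ is the collision probability at distance $r$, this set has measure $p$ on average. Two such steps, of lengths $r_1$ and $r_2$ and at an angle of at least $90^\circ$, end at two colliding points whose distance is at least $\sqrt{r_1^2+r_2^2}$. By rearrangement on the sphere [4], such pairs of directions are fewest when the two sets are concentric caps. Computing with caps shows, roughly, that $1-p^{2/d}$ is subadditive in the *squared* distance. This proves the theorem when $c^2$ is an integer.

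Spherical rearrangement was used in [2, 12] to bound near collisions from above. Here it is applied around each point of a cell, to bound far collisions from below. The idea of getting a sharp inequality at special parameters from subadditivity appears, for Gaussian noise, in [11].

**Intermediate distances.** For other $c$ we would like steps of squared length $c^2/2$. We look for them among Gaussian steps conditioned to stay in the cell. For these we prove a dimension-dependent inequality, using the differential calculus of Schrödinger bridges [8, 15]. The difficulty is that the length of a conditioned step can jump past the value we want as the variance changes. We show that such a jump yields a longer step whose collision probability exceeds that of the ball. The surplus pays for joining two steps at an acute angle.

## 2. Preliminaries

### 2.1. Notation

Throughout, $d\ge4$. We write $|A|$ for the volume of $A\subset\mathbb R^d$, and $\sigma$ for the uniform probability measure on the unit sphere $S^{d-1}$. The vectors $\xi,\xi'$ are independent with law $\sigma$. We write $a_+=\max(a,0)$ and $\mathbf E[X;\mathcal E]=\mathbf E[X1_{\mathcal E}]$. Implied constants are absolute unless indicated otherwise.

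Multiplying a number in $[0,1]$ by a positive constant changes its $(2/d)$-th power by $O(1/d)$. Also, for a random variable $X\ge0$ and $t>0$,
$$\mathbf EX\ge2t\quad\Longrightarrow\quad\mathbf E[X;X\ge t]\ge t.\tag{1}$$

We use two known facts about the sphere.

**Fact 2.1** (see [9, Lemma 9]). *For $k\ge3$, a coordinate $\zeta$ of a uniform point of $S^{k-1}$ has density $\Theta(\sqrt k)(1-a^2)^{(k-3)/2}$ at $a$. For $0\le a\le1$,*
$$\Omega(k^{-1/2})\,(1-a^2)^{(k-1)/2}\le\Pr[\zeta\ge a]\le(1-a^2)^{(k-1)/2}.$$

**Fact 2.2** (Baernstein and Taylor [4]). *Among sets $E,F\subset S^{d-1}$ of given measures, $\Pr[\xi\in E,\ \xi'\in F,\ \langle\xi,\xi'\rangle>\gamma]$ is largest when $E$ and $F$ are caps with the same center.*

For $\alpha,\alpha'\in[0,1]$ and $\gamma\ge0$, define
$$G(\alpha,\alpha',\gamma)=\alpha\alpha'-\Bigl(\sqrt{(1-\alpha)(1-\alpha')}-\gamma\Bigr)_+^2 .$$
Differentiation shows that $G$ is nondecreasing and $1$-Lipschitz in each of $\alpha$ and $\alpha'$. As a function of $\gamma$ it is concave, $2$-Lipschitz, and constant on $[1,\infty)$. Moreover,
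$$G(\alpha,\alpha',0)=\alpha+\alpha'-1.\tag{2}$$

**Lemma 2.3.** *There is $\delta_d=O(\log d/d)$ such that the following holds. If $\gamma\ge0$, $\sigma(E)\ge s>0$ and $\sigma(F)\ge t>0$, then*
$$\Pr[\xi\in E,\ \xi'\in F,\ \langle\xi,\xi'\rangle\le\gamma]\ \ge\ \frac{\sigma(E)\sigma(F)}{st}\Bigl(G(s^{2/d},t^{2/d},\gamma)-\delta_d\Bigr)_+^{d/2}.$$

Appendix A contains the proof.

### 2.2. Locality-sensitive hashing

A hash family is a random function $h$ from $\mathbb R^d$ to a countable set, jointly measurable in the point and the randomness.

**Definition 2.4.** *The family is* $(1,c,p_1,p_2)$-sensitive *if $\Pr[h(y)=h(z)]\ge p_1$ whenever $\|y-z\|\le1$, and $\Pr[h(y)=h(z)]\le p_2$ whenever $\|y-z\|\ge c$.*

We always assume $0<p_1,p_2<1$.

**Fact 2.5** ([1, Lemma 2.1 and equation (1)]). *Under the ideal family with radius $w$, points at distance $r>2w$ never collide. Points at distance $r\le2w$ collide with probability $I/(1-I)$, where $I\le1/2$ and*
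$$\Omega(d^{-1/2})\Bigl(1-\frac{r^2}{4w^2}\Bigr)^{d/2}\le I\le\Bigl(1-\frac{r^2}{4w^2}\Bigr)^{d/2}.$$

**Corollary 2.6.** *For all $c\ge\sqrt2$ and $p_2$, the ideal family with a suitable radius is $(1,c,p_1,p_2)$-sensitive with $p_1=\Omega(d^{-1/2})P_d(c,p_2)$.*

*Proof.* Choose $w$ so that $(1-c^2/4w^2)^{d/2}=p_2/2$. Far points collide with probability at most $2I\le p_2$. For near points, note that $1-1/4w^2=P_d(c,p_2)^{2/d}-O(1/d)$, and that both $1-1/4w^2$ and $P_d(c,p_2)^{2/d}$ are at least $1/2$. □

### 2.3. Cell systems

A *cell system* $\mathcal A$ is a random countable collection of disjoint measurable subsets of a fixed cube $Q$. These subsets are called cells, and they need not cover $Q$. Let $Y$ be uniform in $Q$ and independent of $\mathcal A$. For $D>0$, which will always denote a squared distance, define
$$S(D)=\{\xi\in S^{d-1}:\ Y\text{ and }Y+\sqrt D\,\xi\text{ lie in the same cell}\}.$$
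This set is empty if $Y$ is not covered. The *profile* of the system is
$$p(D)=\mathbf E\,\sigma(S(D))=\frac1{|Q|}\,\mathbf E\sum_{A\in\mathcal A}\bigl|A\cap(A-\sqrt D\,\xi)\bigr| .\tag{3}$$
We also put $M(C)=\sup_{D\ge C}p(D)^{2/d}$.

Intersecting the buckets of a $(1,c,p_1,p_2)$-sensitive family with a sufficiently large cube gives a cell system with
$$p(D)\ge p_1/2\ \text{ for all }D\le1,\qquad M(c^2)\le p_2^{2/d}.\tag{4}$$
We use nothing else about the family.

## 3. Main lower bound

We first treat integer values of $c^2$. We then prove the inequality for Gaussian steps, and combine the two arguments.

### 3.1. Two steps from one point

**Lemma 3.1.** *Consider a cell system, and let $D_1,D_2>0$, $\gamma\ge0$ and $s,t\in(0,1]$. Put $\sigma_i=\sigma(S(D_i))$, and suppose that*
$$\mathbf E[\sigma_1\sigma_2;\ \sigma_1\ge s,\ \sigma_2\ge t]\ge st.\tag{5}$$
*If $0<C\le D_1+D_2-2\gamma\sqrt{D_1D_2}$, then $M(C)\ge G(s^{2/d},t^{2/d},\gamma)-\delta_d$.*

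*Proof.* Let $\mathcal E$ be the event that $\xi\in S(D_1)$, $\xi'\in S(D_2)$ and $\langle\xi,\xi'\rangle\le\gamma$. Condition on $\mathcal A$ and $Y$, apply Lemma 2.3, and use (5). This gives
$$\Pr[\mathcal E]\ge\bigl(G(s^{2/d},t^{2/d},\gamma)-\delta_d\bigr)_+^{d/2}.$$

Now condition on $\xi,\xi'$ instead, and let $z=\sqrt{D_2}\,\xi'-\sqrt{D_1}\,\xi$. On $\mathcal E$, the points $Y+\sqrt{D_1}\,\xi$ and $Y+\sqrt{D_2}\,\xi'$ share a cell. This has conditional probability at most $|Q|^{-1}\mathbf E\sum_A|A\cap(A-z)|$. Given the value of $\langle\xi,\xi'\rangle$, the vector $z$ is uniform on a sphere, and $\|z\|^2\ge C$ if that value is at most $\gamma$. By (3), $\Pr[\mathcal E]\le M(C)^{d/2}$. □

To verify (5) with $D_1\ne D_2$, we need both kinds of steps to be available from the same points. We arrange this by the usual pruning of a graph to a subgraph of large minimum degree.

**Lemma 3.2.** *Let $\mathcal A$ have profile $p$, let $W>0$ be an independent random variable, and let $q=\mathbf E\,p(W)$. The cells of $\mathcal A$ can be shrunk to give a system $\mathcal B$ such that $\mathbf E\,p_{\mathcal B}(W)\ge q/2$ and*
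$$\Pr_{W,\xi}\,[\,y+\sqrt W\xi\in B\,]\ge q/4\quad\text{for every }B\in\mathcal B\text{ and }y\in B.$$

*Proof.* Write $\deg_B(y)$ for the displayed probability, and let $e(B)=\int_B\deg_B$. The step $\sqrt W\xi$ is symmetric, so removing a subset $R$ from $B$ lowers $e(B)$ by at most $2\int_R\deg_B$.

For each cell $A$, put $A_0=A$, $A_{j+1}=\{y\in A_j:\deg_{A_j}(y)\ge q/4\}$, and $B=\bigcap_jA_j$. By bounded convergence, $\deg_B\ge q/4$ on $B$ and $e(B)\ge e(A)-q|A|/2$. Sum the last inequality over the cells, take expectations, and divide by $|Q|$. □

Since cells only shrink, $p_{\mathcal B}\le p$ and $M_{\mathcal B}\le M$.

**Theorem 3.3.** *If $c^2\ge2$ is an integer, then every $(1,c,p_1,p_2)$-sensitive family on $\mathbb R^d$ satisfies $p_1\le d^{O(1)}P_d(c,p_2)$.*

*Proof.* Take a system satisfying (4), and apply Lemma 3.2 with $W\equiv1$. In $\mathcal B$ we have $p_{\mathcal B}(1)\ge p_1/4$, and $\sigma(S(1))\ge s:=p_1/8$ whenever $Y$ is covered.

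Let $k\ge1$, and let $D\ge k$ have $p_{\mathcal B}(D)>0$. By (1), condition (5) holds in $\mathcal B$ with $D_1=1$, $D_2=D$ and $t=p_{\mathcal B}(D)/2$. Lemma 3.1 with $\gamma=0$, together with (2), gives
$$M_{\mathcal B}(k+1)\ge p_1^{2/d}+p_{\mathcal B}(D)^{2/d}-1-O(\log d/d).$$
This also holds, trivially, when $p_{\mathcal B}(D)=0$. Taking the supremum over $D\ge k$, we obtain
$$1-M_{\mathcal B}(k+1)\le\bigl(1-M_{\mathcal B}(k)\bigr)+\bigl(1-p_1^{2/d}\bigr)+O(\log d/d).$$
Since $M_{\mathcal B}(1)\ge p_1^{2/d}-O(1/d)$, induction and (4) yield
$$1-p_2^{2/d}\le1-M_{\mathcal B}(c^2)\le c^2\bigl(1-p_1^{2/d}+O(\log d/d)\bigr).$$
Thus $p_1^{2/d}\le P_d(c,p_2)^{2/d}+O(\log d/d)$. The theorem follows because $P_d(c,p_2)^{2/d}\ge1/2$. □

### 3.2. Gaussian steps

For $\lambda>0$, let $\chi_\lambda$ be the density of $\|Z\|^2/(\lambda d)$, where $Z$ is a standard Gaussian vector in $\mathbb R^d$. Explicitly,
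$$\chi_\lambda(D)=\frac{k_d}{D}\bigl(\lambda De^{1-\lambda D}\bigr)^{d/2},\qquad k_d=\frac{(d/2e)^{d/2}}{\Gamma(d/2)}=\Theta(\sqrt d).\tag{6}$$
Conditioning a Gaussian step to stay in its cell reduces its mean squared length by some fraction $\beta$. The next lemma bounds the probability of staying in terms of $\beta$.

**Lemma 3.4.** *For a cell system with profile $p$, let*
$$H=\int_0^\infty p(D)\chi_\lambda(D)\,dD,\qquad\beta=1-\frac\lambda H\int_0^\infty D\,p(D)\chi_\lambda(D)\,dD,$$
*and assume $H>0$. Then $0<\beta<1$ and*
$$H^{2/d}\le\Phi(\beta):=e^\beta\,\frac{1-\beta}{1+\beta}.$$

*Proof.* Rescale space so that $\lambda d=1$. Let $\varphi_t$ be the density of $N(0,tI_d)$. We first treat one bounded set $A$ of positive volume. Put
$$N_A=\iint_{A\times A}\varphi_1(y-z)\,dy\,dz,\qquad\beta_A=1-\frac1{dN_A}\iint_{A\times A}\|y-z\|^2\varphi_1(y-z)\,dy\,dz .$$
Clearly $\beta_A<1$.

For $0<t<1$, let $u_t=1_A*\varphi_t$ and $v_t=u_{1-t}$. Then $\int u_tv_t=N_A$. Write $\mathbf E_t$ for expectation under the density $u_tv_t/N_A$, and set
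$$a=\nabla\ln u_t,\qquad b=\nabla\ln v_t,\qquad J(t)=\mathbf E_t\|b\|^2 .$$
Locally uniformly in $t$, the functions $u_t,v_t$ have Gaussian decay, and the derivatives of their logarithms grow at most polynomially. This justifies the differentiations and integrations by parts below.

The quantity
$$K:=\mathbf E_t\langle a,b\rangle=\frac1{N_A}\int\langle\nabla u_t,\nabla v_t\rangle=-\frac1{N_A}\int_A\Delta u_1=d\beta_A$$
does not depend on $t$. At $t=1/2$ we have $a=b$, so $K=J(1/2)>0$. By symmetry $\mathbf E_t\|a\|^2=J(1-t)$, and the Cauchy–Schwarz inequality gives
$$J(t)\,J(1-t)\ge K^2.\tag{7}$$

Since $\partial_tu=\frac12\Delta u$ and $\partial_tv=-\frac12\Delta v$, integration by parts shows that $\frac d{dt}\mathbf E_tF=\mathbf E_t\mathcal LF$, where $\mathcal L=\partial_t+\frac12\Delta+\langle b,\nabla\rangle$. From $\partial_t\ln v=-\frac12(\operatorname{div}b+\|b\|^2)$ we get
$$\mathcal L\ln v=\tfrac12\|b\|^2,\qquad\mathcal Lb=0,\qquad\mathcal L\|b\|^2=\sum_{i,j}(\partial_ib_j)^2\ge\frac{(\operatorname{div}b)^2}d.\tag{8}$$
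Also $\mathbf E_t\operatorname{div}b=-\mathbf E_t\langle b,a+b\rangle=-(J+K)$. Hence $J'\ge(J+K)^2/d$, or equivalently $(1/(J+K))'\le-1/d$. Integrating from $t=1/2$ gives
$$J(\tfrac12+r)\ge K\,\frac{1+2\beta_Ar}{1-2\beta_Ar}\qquad(0\le r<\tfrac12).$$
The function $J+K^2/J$ is increasing for $J\ge K$. So (7) and the substitution $\eta=2\beta_Ar$ give
$$\frac12\int_0^1J(t)\,dt\ \ge\ \frac d4\int_0^{\beta_A}\Bigl(\frac{1+\eta}{1-\eta}+\frac{1-\eta}{1+\eta}\Bigr)d\eta\ =\ -\frac d2\ln\Phi(\beta_A).\tag{9}$$

In the other direction, use the first identity in (8), the bound $v\le1$, and Jensen's inequality. For $0<r<1/2$,
$$\frac12\int_r^{1-r}J(t)\,dt=\mathbf E_{1-r}\ln v_{1-r}-\mathbf E_r\ln v_r\le\ln\mathbf E_r\frac1{v_r}=\ln\frac{|A|}{N_A}.$$
Letting $r\to0$ and comparing with (9), we find $|A|/N_A\ge\Phi(\beta_A)^{-d/2}$.

Now consider the whole system, and discard its null cells. We have $H=|Q|^{-1}\mathbf E\sum_AN_A$. Hence $\mathbf E_*F=(H|Q|)^{-1}\mathbf E\sum_AN_AF(A)$ is an average, and $\mathbf E_*\beta_A=\beta$. The function $-\ln\Phi$ is convex on $[0,1)$, and so is $\Phi^{-d/2}$. Therefore
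$$\frac1H\ge\mathbf E_*\frac{|A|}{N_A}\ge\mathbf E_*\Phi(\beta_A)^{-d/2}\ge\Phi(\beta)^{-d/2}.\qquad\square$$

### 3.3. All approximation factors $c\ge\sqrt2$

The next inequality says that the surplus of a long step covers the cost of an acute angle. It is proved in Appendix B.

**Lemma 3.5.** *Let $0<x<1/2$, $g>0$ and $\lambda=\frac{1-2x}{1-x}$. Suppose that $\mu=(1-x)e^{\lambda g}/(1+g)$ is at most $1$.*

*(a) If $2\le C\le2+g$, then $G\bigl(1-x,\ \mu,\ \frac{2+g-C}{2\sqrt{1+g}}\bigr)\ge1-Cx$.*

*(b) If $2+g\le C\le2+2g$, then $G\bigl(\mu,\ \mu,\ 1-\frac C{2+2g}\bigr)\ge1-Cx$.*

**Theorem 3.6.** *For every $\epsilon>0$ there is $d_0$ such that, for all $d\ge d_0$ and $c\ge\sqrt2$, every $(1,c,p_1,p_2)$-sensitive family on $\mathbb R^d$ satisfies*
$$p_1^{2/d}\le1-\frac{1-p_2^{2/d}}{c^2}+3\epsilon .$$
*In particular, $p_1\le e^{o(d)}P_d(c,p_2)$.*

*Proof.* Suppose the inequality fails for a large $d$. Take a system satisfying (4), and put $C=c^2$. All $o(1)$ terms below tend to zero at a rate that depends only on $\epsilon$. We choose a short step, find a long one, and then join two steps.

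*The short step.* Let $W$ be uniform on $[1,1+1/d]$, and let $\bar p(D)=\mathbf E\,p(DW)$. This is a continuous function with values in $[0,1]$. Define
$$x=\min_{0<D\le C/2}\ \frac1D\Bigl(1-\frac{\bar p(D)^{2/d}}{1+\epsilon}\Bigr).$$
The expression is positive and tends to infinity as $D\to0$. So the minimum is positive and is attained at some $D_*$.

Since $C\ge2$, the value $D=(1+1/d)^{-1}$ is allowed. Using it, (4) and our supposition give
$$x\le1-p_1^{2/d}+\epsilon+O(1/d)<\frac{1-p_2^{2/d}}C-\epsilon .$$
Hence
$$M(C)<1-Cx-2\epsilon.\tag{10}$$

Rescale space so that $D_*=1$, replacing $C$ by $C/D_*$ and $x$ by $xD_*$. Then (10) and $C\ge2$ remain true, so $0<x<\frac12-\epsilon$. By construction,
$$\bar p(D)^{2/d}\le(1+\epsilon)(1-xD)\quad\text{for }D\le C/2,\quad\text{with equality at }D=1.\tag{11}$$
Apply Lemma 3.2 with this $W$, so that $q=\bar p(1)$, and call the resulting system $\mathcal B$.

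*The long step.* Put
$$\lambda=\frac{1-2x}{1-x},\qquad\beta_0=1-\lambda=\frac x{1-x},\qquad\psi(D)=\lambda De^{1-\lambda D},\qquad\theta=(1-x)\psi(1).$$
Then $\theta=\Phi(\beta_0)$, and both $\lambda$ and $\theta$ lie in $[2\epsilon,1]$. We claim that
$$p_{\mathcal B}(D)^{2/d}\,\psi(D)\ge\theta\quad\text{for some }D>C/2.\tag{12}$$

Assume not. Let $H$ and $\beta$ be the quantities of Lemma 3.4 for $\mathcal B$ and $\lambda$, and write $T=((1+\epsilon)\theta)^{d/2}$. On $[1,1+1/d]$, the density $\chi_\lambda$ is $\Omega(\sqrt d)\psi(1)^{d/2}$, and $p_{\mathcal B}$ has average at least $\bar p(1)/2$. The equality in (11) therefore gives
$$H\ge\Omega(d^{-1/2})\,T.\tag{13}$$

We next show that the probability density $p_{\mathcal B}\chi_\lambda/H$ is concentrated near $D=1$. Since $1-xD\le(1-x)e^{-\beta_0(D-1)}$, we have $(1-xD)\psi(D)\le\theta De^{1-D}$. By (6) and (11),
$$\bar p(D)\chi_\lambda(D)\le T\chi_1(D)\qquad(D\le C/2).$$
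In the integral below, substitute $DW$ for $D$ and average over $W$. Using $p_{\mathcal B}\le p$ and $W\chi_\lambda(DW)\le W^{d/2}\chi_\lambda(D)\le2\chi_\lambda(D)$, we get
$$\int_0^{C/2}(D-1)^2p_{\mathcal B}\,\chi_\lambda\,dD\le4\int_0^{C/2}\Bigl((D-1)^2+\frac{D^2}{d^2}\Bigr)\bar p\,\chi_\lambda\,dD=O(T/d).$$
The last step holds because $\chi_1$ has mean $1$ and variance $2/d$.

For $D>C/2\ge1$, the failure of (12) gives $p_{\mathcal B}^{2/d}\psi\le\min(\theta,\psi)$. Hence
$$\int_{C/2}^\infty(D-1)^2p_{\mathcal B}\,\chi_\lambda\,dD\le k_d\,\theta^{d/2-1}\int_0^\infty D\psi(D)\,dD=O_\epsilon(\sqrt d)\,(1+\epsilon)^{-d/2}\,T.$$
By (13), both integrals are $o(H)$. Thus $\beta=1-\lambda+o(1)=\beta_0+o(1)$, and Lemma 3.4 gives $H^{2/d}\le\theta+o(1)$. But (13) gives $H^{2/d}\ge(1+\epsilon)\theta-o(1)$. As $\theta\ge2\epsilon$, this is a contradiction, and (12) is proved.

Write the value of $D$ in (12) as $1+g$. Then $g>0$, $C<2+2g$, and
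$$p_{\mathcal B}(1+g)^{2/d}\ge\frac\theta{\psi(1+g)}=\frac{(1-x)e^{\lambda g}}{1+g}=\mu .$$
In particular $\mu\le1$.

*Joining the steps.* We apply Lemma 3.1 to $\mathcal B$ with $D_2=1+g$ and $t=p_{\mathcal B}(1+g)/2$. Note that $t^{2/d}\ge\mu-o(1)$, and that $\mathbf E[\sigma_2;\sigma_2\ge t]\ge t$ by (1).

If $C\ge2+g$, take $D_1=D_2$, $s=t$ and $\gamma=1-C/(2+2g)$. Condition (5) holds, and Lemmas 3.1 and 3.5(b) give $M(C)\ge1-Cx-o(1)$.

If $C<2+g$, take $s=\bar p(1)/8$, so that $s^{2/d}\ge1-x-o(1)$. Whenever $Y$ is covered by $\mathcal B$, Lemma 3.2 and (1) give
$$\mathbf E_W\bigl[\sigma(S(W));\ \sigma(S(W))\ge s\bigr]\ge s .$$
So (5) holds on average over $D_1=W$, and hence for some fixed $D_1\in[1,1+1/d]$. Take
$$\gamma=\frac{2+g-C}{2\sqrt{(1+g)D_1}},$$
so that $D_1+D_2-2\gamma\sqrt{D_1D_2}=C+D_1-1\ge C$. Replacing $D_1$ by $1$ in the formula for $\gamma$ changes $G$ by $O(1/d)$. Lemmas 3.1 and 3.5(a) again give $M(C)\ge1-Cx-o(1)$.

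Both cases contradict (10). □

Combining Theorem 3.6 with Corollary 2.6 gives the exponent.

**Corollary 3.7.** *Fix $c\ge\sqrt2$ and $\kappa>0$, and let $d=(\kappa+o(1))\ln n$. The supremum of $p_1$ over all $(1,c,p_1,1/n)$-sensitive families on $\mathbb R^d$ is $n^{-\rho_c(\kappa)+o(1)}$, and the ideal family attains this exponent.*

## A. Pairs of directions

*Proof of Lemma 2.3.* Let $\Pi(E,F)$ be the probability in the lemma. Replace $F$ by a subset of measure $t$ on which the function $\xi'\mapsto\sigma\{\xi\in E:\langle\xi,\xi'\rangle\le\gamma\}$ is smallest. This does not increase $\Pi(E,F)/(\sigma(E)\sigma(F))$. After doing the same for $E$, we may assume $\sigma(E)=s$ and $\sigma(F)=t$. By Fact 2.2, we may also assume that both sets are caps centered on the first coordinate axis.

Define $a,b\ge0$ by $1-a^2=s^{2/(d-1)}$ and $1-b^2=t^{2/(d-1)}$. By Fact 2.1, $E\supset\{\xi_1\ge a\}$ and $F\supset\{\xi_1\ge b\}$. For $(a',b')$ in the square $[a,a+1/d]\times[b,b+1/d]$, we have
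$$1-a'^2=s^{2/d}-O(1/d),\qquad1-b'^2=t^{2/d}-O(1/d).$$

Write $G_0=G(s^{2/d},t^{2/d},\gamma)$. We may assume that $G_0$ exceeds a large constant times $1/d$, since otherwise the lemma is trivial. As $G_0\le\min(s,t)^{2/d}$, it follows that $a',b'<1$.

Given $\xi_1=a'$ and $\xi'_1=b'$, we have
$$\langle\xi,\xi'\rangle=a'b'+\sqrt{(1-a'^2)(1-b'^2)}\;\zeta,$$
where $\zeta$ is distributed as a coordinate of a uniform point of $S^{d-2}$. This is at most $\gamma$ whenever $\zeta\le-\tau$, where $\tau=(a'b'-\gamma)_+/\sqrt{(1-a'^2)(1-b'^2)}$. Moreover,
$$(1-a'^2)(1-b'^2)(1-\tau^2)=G(1-a'^2,1-b'^2,\gamma)\ge G_0-O(1/d)>0 .$$
Apply Fact 2.1 to the densities of $\xi_1,\xi_1'$ and to the tail of $\zeta$, and integrate over the square. All three exponents are at most $d/2$, so
$$\Pi(E,F)\ge d^{-O(1)}\bigl(G_0-O(1/d)\bigr)^{d/2}\ge\bigl(G_0-O(\log d/d)\bigr)_+^{d/2}.\qquad\square$$

## B. The cost of an acute angle

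*Proof of Lemma 3.5.* Put $y=1-2x=\lambda(1-x)$ and $N=(1+g)\mu$. Expanding the exponential gives
$$N\ge1-x+yg+\tfrac12\lambda yg^2 .\tag{14}$$
In particular,
$$(1+g)(1-\mu)\le x(1+2g),\qquad\text{and hence}\qquad1-\mu\le x(1+g).\tag{15}$$

In both parts, the left side is concave in $C$ and the right side is linear. It therefore suffices to check the endpoints. At the right endpoints the third argument of $G$ is zero, and the claims follow from (2) and (15).

*Part (a) at $C=2$.* We must show $G\ge y$. Let $r=\sqrt{1+2g}$. By (15),
$$(1+g)G\ge(1-x)N-(xr-g/2)_+^2 .$$
Inserting (14) gives
$$(1+g)(G-y)\ge x^2-xyg+\tfrac12y^2g^2-(xr-g/2)_+^2.\tag{16}$$
The first three terms sum to $(x-yg/2)^2+y^2g^2/4\ge0$, which settles the case $xr\le g/2$.

Otherwise $g<2xr<r$. Then $r^2<1+2r$, so $r<1+\sqrt2$. Using $y+2x=1$ and $r-1=2g/(r+1)$, the right side of (16) equals
$$g^2\Bigl(\frac{2x}{r+1}+\frac{y^2}2-\frac14\Bigr)\ge g^2\Bigl((2-\sqrt2)x+\frac{(1-2x)^2}2-\frac14\Bigr)=g^2\Bigl(\sqrt2\,x-\frac12\Bigr)^2\ge0 .$$

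*Part (b) at $C=2+g$.* Let $z=1+g/2$, so that $1-Cx=zy-g/2$. By (14),
$$(1+g)^2G=N^2-(z-N)_+^2\ge z(2N-z)\ge z\bigl(y(1+2g+\lambda g^2)-g/2\bigr).$$
Subtracting $(1+g)^2(zy-g/2)$ from the last expression leaves
$$g^2\Bigl(\frac34+\frac g2-zy(1-\lambda)\Bigr).$$
This is positive because $y(1-\lambda)\le\lambda(1-\lambda)\le1/4$. □

## C. Positive definiteness does not suffice

This example is not used in the proofs. Let $\nu=d/2-1$, let $J_\nu$ be the Bessel function, and put
$$\Lambda(r)=\mathbf E\cos(r\xi_1)=\Gamma(\nu+1)(2/r)^\nu J_\nu(r).$$
The function $\Lambda$ is positive and decreasing on $[0,\nu]$. Since $|J_\nu|\le1$, we have $|\Lambda(r)|\le(2/e+o(1))^{d/2}$ for $r\ge\nu$. For fixed $0<u<1/4$, Debye's asymptotic formula [16, Chapter 8] gives
$$\lim_{d\to\infty}\Lambda(d\sqrt u)^{2/d}=\omega(u):=\frac{2e^{\sqrt{1-4u}-1}}{1+\sqrt{1-4u}}=1-u-\frac{u^3}3+O(u^4).$$

Fix $c>1$ and a sufficiently small $u$. Put $q=\Lambda(cd\sqrt u)$ and
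$$f(z)=\frac{\Lambda(d\sqrt u\,\|z\|)+q}{1+q}.$$
For large $d$, the function $f$ is nonnegative and positive definite on $\mathbb R^d$, and $f(0)=1$. It is at least $(\omega(u)-o(1))^{d/2}$ for $\|z\|\le1$, and at most $(\omega(c^2u)+o(1))^{d/2}$ for $\|z\|\ge c$. However,
$$1-\omega(c^2u)-c^2\bigl(1-\omega(u)\bigr)=\tfrac13(c^6-c^2)u^3+O_c(u^4)>0 .$$
So for $c\ge\sqrt2$ and large $d$, Theorem 3.6 shows that $f(y-z)$ is not the collision probability of any hash family.
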